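\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\Band}{\operatorname{Band}}

\begin{document}
\title[Temperature chaos and its failure]{Temperature chaos and its failure in mixed spherical spin glasses: the regular finite-RSB regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mixed (non-pure) spherical spin glasses without external field at \emph{regular} temperatures: the Parisi measure has $k\ge1$ non-degenerate steps of replica symmetry breaking, and the mixture has at least $k$ terms. Let $q_1(\beta)$ be the smallest positive atom of that measure. We show that the Gibbs measure is carried by a tight number of bands of bounded width, centered at the highest local maxima on the sphere of radius $\sqrt{Nq_1(\beta)}$. For two sequences of inverse temperatures with regular limits, chaos occurs if and only if $\sqrt N|q_1(\beta_N)-q_1(\beta_N')|\to\infty$. In the one-step case, which contains the regime of Ben Arous, Subag and Zeitouni, the criterion becomes $\sqrt N|\beta_N-\beta_N'|\to\infty$. By contrast, each regular temperature with two or more steps has a different temperature with which there is no chaos. Such pairs exist for an open set of mixtures, including generic ones.
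\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

This paper concerns the way in which the Gibbs measure of a spherical spin glass changes with the temperature. Fix a \emph{mixture} $\nu(t)=\sum_{p\ge2}\gamma_p^2t^p$, $\gamma_p\ge0$, with radius of convergence larger than $1$. With i.i.d.\ standard Gaussian variables $J^{(p)}_{i_1\dots i_p}$, the Hamiltonian is
\[
H(x)=H_N(x)=\sum_p\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^NJ^{(p)}_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad |x|\le\sqrt N .
\]
Put $\Sp(q)=\{x\in\mathbb R^N:|x|^2=Nq\}$ and $R(x,y)=\langle x,y\rangle/(|x||y|)$. The Gibbs measure is
\[
G_{N,\beta}(d\sigma)=Z_{N,\beta}^{-1}e^{\beta H(\sigma)}d\sigma,
\]
where $d\sigma$ is the uniform probability measure on $\Sp(1)$. With this sign, maxima replace the minima of \cite{BSZ}. We always assume that the model is \emph{mixed}, meaning that at least two of the $\gamma_p$ are non-zero. \emph{Temperature chaos} means that $R(\sigma,\sigma')\to0$ in probability when $\sigma,\sigma'$ are sampled independently at two temperatures, with the same disorder.

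Subag \cite{Sub17} proved that the pure $p$-spin models, $p\ge3$, are not chaotic at low temperature. Ben Arous, Subag and Zeitouni \cite{BSZ} treated mixed models satisfying a second moment hypothesis, their Condition~M, which holds near the pure models. For large $\beta$ they showed that $G_{N,\beta}$ lives on $e^{o(N)}$ bands of width $o(\sqrt N)$ around critical points on an inner sphere. They deduced chaos for fixed large $\beta\neq\beta'$. Descriptions by bands for more general models were given by Subag \cite{Sub18} and, for generic models with finitely many steps of replica symmetry breaking (RSB), by Dembo and Subag \cite{DS}.

Chen and Panchenko \cite{CP} proved chaos for generic spherical models under an uncoupling condition on the two Parisi measures, and raised the possibility that this condition is needed. For their full-RSB examples that violate it, Rizzo \cite{Riz} had predicted the absence of chaos. Subag \cite{Sub18} showed that chaos cannot be detected there at the level of free energies. This does not decide the question, since chaos can occur at no cost in free energy \cite[Theorem 1]{CP}. For Ising spins, chaos is known at all pairs of distinct temperatures for generic even models \cite{PanC} and for the zero-field SK model \cite{AL}.

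Here we give a necessary and sufficient condition for chaos when both temperatures have finitely many non-degenerate steps of RSB. It allows the temperatures to depend on $N$. It also shows that a mixed spherical model, even a generic one, can fail to be chaotic.

\subsection{Main results}

For $\beta>0$ and a probability measure $\zeta$ with support in $[0,1)$, set
\begin{equation}\label{eq:g}
\chi(t)=\beta\int_t^1\zeta([0,s])\,ds,\qquad g(t)=\nu(t)-\int_0^t\frac{t-s}{\chi(s)^2}\,ds .
\end{equation}
The Parisi measure $\mu_\beta$ is the unique $\zeta$ that is carried by the maximizers of its own function $g$ on $[0,1)$; see \cite[Proposition 2.1]{Tal}.

\medskip\noindent\textbf{Definition.} The inverse temperature $\beta$ is \emph{regular of order $k$} if
\begin{enumerate}
\item the support of $\mu_\beta$ consists of $k+1$ points $0=q_0<q_1<\dots<q_k$;
\item $g<0$ elsewhere in $[0,1)$, and $g''(q_j)<0$ for $0\le j\le k$;
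\item at least $k$ of the $\gamma_p$ are non-zero.
\end{enumerate}

The third requirement is automatic if $k\le2$ or if $\nu$ is not a polynomial. Regularity of order $k$ is an open condition in $(\nu,\beta)$, see Lemma \ref{lem:open}. Define
\[
\Band(x,\delta)=\big\{\sigma\in\Sp(1):\ \big|\langle\sigma,x\rangle/|x|^2-1\big|\le\delta\big\}.
\]

\begin{thm}[Support of the Gibbs measure]\label{thm:geo}
Let $\beta_N\to\beta$, with $\beta$ regular of order $k\ge1$. Let $\mathcal T_K$ be the set of local maxima of $H$ on $\Sp(q_1(\beta_N))$ whose value is within $K$ of the maximum on that sphere.
\begin{enumerate}
\item For each $K$, the cardinality of $\mathcal T_K$ is tight. For each $\delta>0$, with probability tending to $1$, all overlaps of distinct points of $\mathcal T_K$ are within $\delta$ of $0$ or $-1$.
\item We have
\[
\lim_{K\to\infty}\liminf_{N\to\infty}\E\, G_{N,\beta_N}\Big(\bigcup_{x\in\mathcal T_K}\Band(x,K/\sqrt N)\Big)=1 .
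\]
\item For each $K$, $\min_{x\in\mathcal T_K}\log G_{N,\beta_N}(\Band(x,1/\sqrt N))$ is tight.
\end{enumerate}
\end{thm}

Our main result is the following.

\begin{thm}[Criterion for temperature chaos]\label{thm:chaos}
Let $\beta_N\to\beta$ and $\beta_N'\to\beta'$, where $\beta$ and $\beta'$, possibly equal, are regular of orders at least $1$. Given the disorder, let $\sigma,\sigma'$ be independent samples from $G_{N,\beta_N}$ and $G_{N,\beta_N'}$. Put $d_N=\sqrt N\,|q_1(\beta_N)-q_1(\beta_N')|$.
\begin{enumerate}
\item If $d_N\to\infty$, then $R(\sigma,\sigma')\to0$ in probability.
\item If $d_N$ is bounded, then $\liminf_N\PP\{R(\sigma,\sigma')>q_1(\beta)-\delta\}>0$ for every $\delta>0$.
\end{enumerate}
Both statements also hold along subsequences, so chaos occurs if and only if $d_N\to\infty$.
\end{thm}

The next corollary contains the chaos theorem \cite[Theorem 4]{BSZ}, and gives the exact scale at which chaos sets in.

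\begin{cor}[One step of RSB]\label{cor:one}
If $\beta,\beta'$ in Theorem \ref{thm:chaos} are both of order $1$, then chaos occurs if and only if $\sqrt N|\beta_N-\beta_N'|\to\infty$. An inverse temperature $\beta$ is regular of order $1$ in each of the following cases:
\begin{enumerate}
\item $\nu$ satisfies Condition~M of \cite{BSZ} and $\beta$ is large enough;
\item $(\nu'')^{-1/2}$ is strictly convex on $(0,1]$ and $\mu_\beta\ne\delta_0$.
\end{enumerate}
\end{cor}

With more steps, $q_1$ no longer determines the temperature.

\begin{thm}[Failure of chaos]\label{thm:fail}
Let $\beta$ be regular of order $k\ge2$, and put
\[
\beta^{(j)}=\frac{\beta}{1-q_j}\int_{q_j}^1\mu_\beta([0,s])\,ds,\qquad 1\le j\le k .
\]
Then $\beta^{(1)}<\dots<\beta^{(k)}=\beta$, and chaos fails for every pair of these inverse temperatures. The mixtures having a regular inverse temperature of order $2$ form a non-empty open set, which contains even mixtures with $\gamma_p>0$ for all even $p$.
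\end{thm}

Thus the uncoupling condition cannot be removed from \cite[Theorem 2]{CP}, and the spherical analogue of \cite{PanC} is false. We do not treat external fields, degenerate temperatures or full RSB. In particular, we do not settle the prediction of \cite{Riz}.

\section{Outline of proofs}

\subsection{Critical points and bands}
As in \cite{Sub17,BSZ}, we study the Gibbs measure through bands around critical points. Only the first level $q=q_1$ is used. Section \ref{sec:loc} shows that all but an exponentially small part of the measure lies on bands around near-maxima on $\Sp(q)$. Section \ref{sec:crit} counts the highest critical points on $\Sp(q)$ up to constant factors. A truncation due to Huang and Sellke \cite{HS} takes the place of Condition~M.

\subsection{Weights of bands}
The section of $\Sp(1)$ at a critical point $x$ carries a regular model of order $k-1$. Nearby parallel sections carry similar models with a small field. By induction on $k$, Sections \ref{sec:up} and \ref{sec:low} show that the logarithmic weight of the band is $\beta H(x)$, up to a constant and a tight error. The tail of the error decays faster than the number of critical points grows. Hence only the highest maxima matter. They depend on $\beta$ only through $q$, and this is why chaos fails when $d_N$ is bounded.

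\subsection{Chaos}
Two different degrees $p,p'$ provide a Gaussian direction that leaves $H(x)$ fixed but moves the energy of points correlated with $x$. (Two degrees are also compared, through the Ghirlanda--Guerra identities, in \cite{CP}.) If $d_N\to\infty$, the resulting fluctuations diverge, whereas those of the second system are tight. So the second system stays near the equator of $x$. An integration by parts then shows that it is orthogonal to samples from the band of $x$.

\section{The variational problem and notation}\label{sec:var}

In Sections \ref{sec:var}--\ref{sec:low} we take $\beta=1$, replacing $\nu$ by $\beta^2\nu$, and call the mixture itself regular. We write $G$, $Z_N$ and $\mu$ for the Gibbs measure, partition function and Parisi measure. Auxiliary mixtures may have a linear term where this is stated. Regular ones never do.

Distances between mixtures are measured by $\|\sum c_pt^p\|=\sum|c_p|\varrho^p$, with $\varrho>1$ fixed below the radius of convergence. The event
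\[
\cD=\big\{\|\nabla^jH(x)\|_{\rm op}\le CN^{1-j/2}\ \text{for all }|x|\le\sqrt N,\ 0\le j\le3\big\}
\]
has probability at least $1-e^{-cN}$, with $C=O(\|\nu\|^{1/2})$; see \cite[Appendix B]{BSZ}. In particular, the Hamiltonians of nearby mixtures, built from the same $J$, differ uniformly by a small multiple of $N$. With a larger $C$, the bound also holds under the conditional laws used below \cite[Proposition 2.12]{HS}.

For any mixture, possibly with a linear term, the Crisanti--Sommers formula \cite{Tal,Chen} states that $N^{-1}\E\log Z_N\to\cP(\nu)=\min_\zeta\cP(\nu,\zeta)$, where
\begin{equation}\label{eq:CS}
\cP(\nu,\zeta)=\frac12\Big[\nu'(0)\chi(0)+\int_0^1\Big(\nu''\chi+\frac1\chi-\frac1{1-t}\Big)dt\Big].
\end{equation}
The minimizer is $\mu$. At zero temperature \cite{CS,JT},
\begin{equation}\label{eq:GS}
E_*(r):=\lim_{N\to\infty}\frac1N\E\max_{\Sp(r)}H=\min_\chi\frac12\Big[\nu'(0)\chi(0)+\int_0^r\Big(\nu''\chi+\frac1\chi\Big)dt\Big],
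\end{equation}
over positive, non-increasing, concave $\chi$ on $[0,r]$. This minimizer is also unique. If $\nu'(0)=0$ and $\chi'(0)<0$, then $\chi$ is the minimizer if and only if $g(r)=g'(r)=0$, $g\le0$ on $[0,r]$, and $g=0$ on the support of $d\chi'$ \cite[Theorem 2]{CS}. Here $g$ is obtained from $\chi$ by \eqref{eq:g}.

Let $\nu$ be regular of order $k\ge1$, and let $\chi,g$ correspond to $\mu$. For $0<r<1$ put
\begin{gather*}
\nu^{(r)}(t)=\nu(r+(1-r)t)-\nu(r)-(1-r)\nu'(r)t,\\
V(r)=\tfrac12\log(1-r)+\cP(\nu^{(r)}),\qquad \cE(r)=\frac12\int_0^r\Big(\nu''\chi+\frac1\chi\Big)dt .
\end{gather*}
Use $\chi|_{[0,r]}$ in \eqref{eq:GS}, and $\chi(r+(1-r)t)/(1-r)$ in \eqref{eq:CS} for $\nu^{(r)}$. This gives
\begin{equation}\label{eq:split}
E_*(r)\le\cE(r),\qquad V(r)\le\cP(\nu)-\cE(r).
\end{equation}
The first inequality is strict if $g(r)<0$, and is an equality at $r=q_1$.

At $r=q_1$, the function \eqref{eq:g} of the second trial function is $g(q_1+(1-q_1)t)$. So that trial function is optimal. Moreover, $\nu^{(q_1)}$ contains every degree from $2$ up to the degree of $\nu$. Hence $\nu^{(q_1)}$ is mixed and regular of order $k-1$.

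\begin{lem}\label{lem:open}
Let $\nu_n\to\nu$, where $\nu$ is regular of order $k$ and the $\nu_n$ have no linear term. Then $\nu_n$ is regular of order $k$ for large $n$. The atoms of its Parisi measure $\mu_n$, and their masses, converge to those of $\mu$.
\end{lem}

\begin{proof}
At a point $r$ of the support of $\mu_n$ we have $\nu_n'(r)=\int_0^r\chi_n^{-2}\ge r/(1-r)$. So the supports stay away from $1$. The characterization of Parisi measures then passes to weak limits, whence $\mu_n\to\mu$, and $g_n\to g$ in $C^2$ on compact subsets of $[0,1)$. Also $g_n(t)\le\nu_n(1)+1+\log(1-t)$. Therefore all maximizers of $g_n$ are near the $q_j$, and by strict concavity there is at most one near each. The one near $0$ is $0$, since $g_n'(0)=0$. Each is an atom, since $\mu_n\to\mu$.
\end{proof}

\begin{lem}\label{lem:lc}
Let $X_N$ be convex functions of the disorder. If $X_N$ is tight from above and $\liminf\PP(X_N>-K)>0$ for some $K$, then $X_N$ is tight.
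\end{lem}

\begin{proof}
Gaussian measures are log-concave, so $t\mapsto\log\PP(X_N\le t)$ is concave. For suitable $K',c>0$ and large $N$, it increases by at least $c$ on $[-K,K']$. Its slope to the left of $-K$ is therefore at least $c/(K+K')$.
\end{proof}

\section{Localization on bands}\label{sec:loc}

\begin{prop}\label{prop:loc}
Let $\nu$ be regular of order $k\ge1$ and $q=q_1$. For $\sigma\in\Sp(1)$ let
\[
\Phi(\sigma)=\max\{H(x):x\in\Sp(q),\ \langle x,\sigma\rangle=Nq\}.
\]
For each $\epsilon>0$ there is $c>0$ such that, for large $N$, with probability at least $1-e^{-cN}$,
\[
\int_{\{\Phi\le N(\cE(q)-\epsilon)\}}e^{H}d\sigma\le e^{N(\cP(\nu)-c)} .
\]
\end{prop}

\begin{proof}
Let $\varphi\ge0$ be non-decreasing, bounded, with two bounded derivatives, and zero exactly on $(-\infty,\cE(q)-\epsilon]$. Then $\varphi'^2\le C\varphi$. Put $\hat H=H-N\varphi(\Phi/N)$. The variable $\log\int e^{\hat H}$ is $C\sqrt N$-Lipschitz in the disorder. By concentration, it suffices to show that $\limsup N^{-1}\E\log\int e^{\hat H}<\cP(\nu)$. Suppose instead that the limit is $\cP(\nu)$ along a subsequence.

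Add to $\hat H$ the independent perturbation of \cite[Section 3.2]{PanB}, with strength $N^{3/8}$. The perturbed logarithmic partition function has fluctuations $O(\sqrt N)=o(N^{3/4})$. By that section, which uses only this bound and the constancy of the self-overlap, the parameters of the perturbation can be chosen so that the resulting Gibbs measures $\hat G$ asymptotically satisfy the Ghirlanda--Guerra identities.

Pass to a subsequence along which the overlap array converges, and let $\zeta$ be the limiting law of one overlap. By \cite[Chapter 2]{PanB}, $\zeta$ is carried by $[0,1]$, and monotone discretizations of the array are generated by Ruelle cascades. Consequently, for $r\in\operatorname{supp}\zeta$, any $n$ and any $\delta>0$,
\begin{equation}\label{eq:rep}
\liminf_N\E\hat G^{\otimes n}\big(|R(\sigma^i,\sigma^j)-r|<\delta\text{ for all }i\ne j\big)>0 .
\end{equation}
The perturbation is uniformly $o(N)$. Thus, with probability tending to $1$,
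\begin{equation}\label{eq:dom}
\hat G(d\sigma)\le\exp\{\hat H(\sigma)-N\cP(\nu)+o(N)\}\,d\sigma .
\end{equation}
It follows that $\varphi(\Phi/N)\to0$ in probability under $\E\hat G$. Also $1\notin\operatorname{supp}\zeta$, because pairs with overlap above $1-\delta$ have volume at most $(C\delta)^{N/2-1}$.

\emph{Step 1: moments of $\zeta$.} Write $H=\sum\gamma_pH_p$ and let $\gamma_p>0$. As a function of $\gamma_p$, $\cP(\nu)$ is convex and is touched from above by the smooth function $\cP(\nu,\mu)$. So it is differentiable, with derivative $\gamma_p(1-\int t^pd\mu)$. By Chernoff's bound and \eqref{eq:dom}, $H_p/N$ converges to this number under $\E\hat G$.

On the other hand, the gradient of $\Phi$ in $J^{(p)}$ has norm at most $\gamma_p\sqrt N$. Writing $\langle\cdot\rangle$ for averages under $\hat G$, Gaussian integration by parts gives
\[
N^{-1}\E\langle H_p\rangle=\gamma_p\big(1-\E\langle R(\sigma^1,\sigma^2)^p\rangle\big)+O\big(\E\langle|\varphi'(\Phi/N)|\rangle\big).
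\]
The error tends to $0$. Hence $\int t^pd\zeta=\int t^pd\mu$ whenever $\gamma_p>0$.

\emph{Step 2: support of $\zeta$.} We use Subag's uniform concentration argument \cite{Sub18}. Fix $r\in\operatorname{supp}\zeta\setminus\{0\}$ and $\eta>0$. Take $\delta$ small and then $n\ge1/\delta$ large. For $x\in\Sp(r)$, let $\mathcal B(x)$ consist of the $n$-tuples with $|\langle\sigma^i-x,x\rangle|\le\delta N$ and $|\langle\sigma^i-x,\sigma^j-x\rangle|\le\delta N$ for $i\ne j$. Put
\[
T(x)=\frac1{nN}\log\int_{\mathcal B(x)}\exp\sum_i\big(H(\sigma^i)-H(x)\big).
\]
On $\mathcal B(x)$ and $\cD$, the linear term $\langle\nabla H(x),\sum_i(\sigma^i-x)\rangle$ is $O(nN\sqrt\delta)$. Without the linear term, the field on the section $\{\langle\sigma-x,x\rangle=0\}$ has mixture $\nu^{(r)}$. Dropping the constraints between replicas gives $\E T(x)\le V(r)+C\sqrt\delta+o(1)$.

The field $n^{-1}\sum_i(H(\sigma^i)-H(x))$ has variance at most $C\delta N$ on $\mathcal B(x)$. Therefore
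\[
\PP(T(x)>V(r)+\eta)\le e^{-N\eta^2/(C\delta)} .
\]
By considering barycenters, there is a net of $\Sp(r)$ with $(C/\delta)^N$ points whose sets $\mathcal B(x)$ cover all $n$-tuples with mutual overlaps within $c\delta$ of $r$. With probability tending to $1$, $T\le V(r)+\eta$ on the whole net.

For large $n$ the net has at most $e^{nN\eta}$ points. By \eqref{eq:split} and \eqref{eq:dom}, the sets $\mathcal B(x)$ with $H(x)\le N(\cE(r)-3\eta)$ thus have vanishing total mass under $\hat G^{\otimes n}$. By \eqref{eq:rep}, with probability bounded away from $0$,
\begin{equation}\label{eq:anc}
\text{some }x\in\Sp(r)\text{ has }|\langle\sigma^1-x,x\rangle|\le\delta N\text{ and }H(x)>N(\cE(r)-3\eta).
\end{equation}
As $\eta$ is arbitrary, $E_*(r)\ge\cE(r)$, so $g(r)=0$. Thus $\zeta$ is carried by $\{q_0,\dots,q_k\}$.

\emph{Step 3.} For $k$ distinct degrees $p$, the generalized Vandermonde matrix $(q_j^p)_{p,\,1\le j\le k}$ is invertible. Steps 1 and 2 therefore give $\zeta=\mu$, and \eqref{eq:anc} applies with $r=q$. On $\cD$ it implies $\Phi(\sigma^1)\ge N(\cE(q)-3\eta-C\delta)$. For small $\eta$ and $\delta$ this contradicts $\varphi(\Phi/N)\to0$.
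\end{proof}

\section{Critical points and conditional models on sections}\label{sec:crit}

Fix a regular mixture $\nu^\circ$ of order $k\ge1$. Let $q^\circ$ be its first positive atom and $m^\circ$ the mass of its atom at $0$. We consider triples $(\nu,q,m)$ near the \emph{base} triple $(\nu^\circ,q^\circ,m^\circ)$, allowing $\nu$ a linear term. Define $h>0$ by
\begin{equation}\label{eq:h}
\nu'(q)\,h\,h_+=q,\qquad h_+=h+mq,
\end{equation}
and set
\begin{gather*}
D=h^{-2}-\nu''(q),\qquad B=q^2D,\qquad z=h^{-1}+h\nu''(q),\\
\bar u=m\nu(q)+h\nu'(q),\qquad\bar w=qz,\qquad e=\frac{\bar u}2+\frac1{2m}\log\frac{h_+}h,\qquad b_N=Ne-\frac{\log N}{2m}.
\end{gather*}
A superscript $\circ$ denotes the value at the base triple.

Call a triple \emph{optimal} if $\nu$ is regular, $q=q_1$ and $m=\mu(\{0\})$. In that case $\chi$ is affine on $[0,q]$, and $g,g'$ vanish at $0$ and $q$. Hence
\[
h=\chi(q),\quad h_+=\chi(0),\quad e=\cE(q)=E_*(q),\quad \bar u-e=\tfrac12\textstyle\int_0^qg''\chi=0,\quad D=-g''(q).
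\]
In particular, $D>0$ and $z>2\sqrt{\nu''(q)}$ for all triples near the base.

\subsection{Conditional models}
For $x\in\Sp(q)$ let $U=H(x)$ and $W=\langle x,\nabla H(x)\rangle$. Let $\mathbf M$ be the restriction of $\nabla^2H(x)$ to $x^\perp$. The spherical Hessian is $\mathbf M-W/(Nq)$.

The pair $(U,W)$, the spherical gradient and $\mathbf M$ are independent; see \cite[Section 4]{BSZ}. The gradient has i.i.d.\ entries of variance $\nu'(q)$. The matrix $\mathbf M$ is a GOE matrix with off-diagonal variance $\nu''(q)/N$. The covariance of $(U,W)$ is $N\Sigma$, where
\begin{equation}\label{eq:Sig}
\Sigma=\begin{pmatrix}\nu(q)&q\nu'(q)\\ q\nu'(q)&q\nu'(q)+q^2\nu''(q)\end{pmatrix},\qquad \begin{pmatrix}\bar u\\ \bar w\end{pmatrix}=\Sigma\begin{pmatrix}m\\ h/q\end{pmatrix}.
\end{equation}
The matrix $\Sigma$ is invertible because $\nu$ is mixed.

Let $\PP_{u,w}$ be the law of $H$ given $U=u$, $W=w$ and a vanishing spherical gradient at $x$. By \eqref{eq:Sig}, the mean of $H(y)$ under $\PP_{N\bar u,N\bar w}$ is $N\bar H(\langle x,y\rangle/N)$, where
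\[
\bar H(t)=m\nu(t)+ht\nu'(t)/q .
\]
In general the conditional mean depends linearly on $(u,w)$.

On the hyperplane $\langle x,y\rangle=Nt$, write $y=tx/q+y_\perp$ and $a=t^2/q$. Gaussian regression shows that, under $\PP_{u,w}$, the field $H(y)-H(tx/q)$ is centered with covariance
\begin{equation}\label{eq:sec}
N\Big[\nu(a+r)-\nu(a)-\frac{\nu'(t)^2}{\nu'(q)}\,r\Big],\qquad r=\frac{\langle y_\perp,y'_\perp\rangle}N .
\end{equation}
The joint law of these fields and $\mathbf M$ does not depend on $(u,w)$. On a sphere in the hyperplane, \eqref{eq:sec} is a spherical model in dimension $N-1$ multiplied by $\sqrt{N/(N-1)}$. On $\cD$ this factor changes energies by $O(1)$, and we ignore it. For $t=q$, the section of $\Sp(1)$ has mixture $\nu^{(q)}$, as in \cite[Section 7]{BSZ}.

\subsection{The first moment}
Let $\cW_\delta=\{(u,w):|u/N-e^\circ|\le\delta,\ |w/N-\bar w^\circ|\le\delta\}$. The notation $\asymp$ means that the ratio is bounded above and below by positive constants.

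\begin{lem}\label{lem:KR}
For small $\delta_0$ the following holds uniformly near the base triple. If $f(H,x)\ge0$ is invariant under rotations and vanishes unless $(U,W)\in\cW_{\delta_0}$, then
\[
\E\sum_{x\in\Sp(q)\ \rm critical}f(H,x)=\iint I(u,w)\,\E_{u,w}[\Delta f]\,du\,dw .
\]
The weight $\Delta\ge0$ is a function of $(w,\mathbf M)$ with mean $1$. It has bounded moments of all positive orders, and $1/\Delta$ is tight. Moreover,
\[
I(u,w)\asymp N^{-1}\exp\{m(Ne-u)-NQ(u/N-\bar u,\,w/N-\bar w)\},
\]
where $t^2/(2B)\le Q(s,t)\le C(s^2+t^2)$.
\end{lem}

\begin{proof}
The identity is the Kac--Rice formula, with $\Delta$ equal to $|\det(z'-\mathbf M)|$ divided by its mean, where $z'=w/(Nq)$. The point $z'$ lies strictly to the right of the limiting spectrum.

Choose a Lipschitz function $\phi\ge\log|z'-\cdot|$, with equality near that spectrum. Then $\operatorname{tr}\phi(\mathbf M)$ is an $O(1)$-Lipschitz function of standard Gaussian variables. Its exponential dominates $|\det|$, and equals $\det$ outside an event of exponentially small probability. Gaussian concentration gives the claims on $\Delta$, and also $\E|\det|\asymp\E\det$.

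The latter is a Hermite polynomial in $z'$. By the Plancherel--Rotach asymptotics it is $\asymp e^{N\Omega(z')}$, where $\Omega$ is the logarithmic potential of the semicircle law of variance $\nu''(q)$. We have
\[
\Omega(z)=-\log h+h^2\nu''(q)/2,\qquad\Omega'(z)=h,\qquad\Omega''(z)=-1/D .
\]
The area of $\Sp(q)$ is $\asymp(2\pi q)^{N/2}\exp(N/2)$. Hence $I\asymp N^{-1}\exp\{N\Theta(u/N,w/N)\}$, where
\[
\Theta(u,w)=\frac12+\frac12\log\frac q{\nu'(q)}+\Omega(w/q)-\frac12(u,w)\Sigma^{-1}(u,w)^T
\]
is the complexity of \cite{ABA,BSZ}. By \eqref{eq:Sig}, the function $\Theta(u,w)+mu$ is stationary at $(\bar u,\bar w)$. Its value there is $me$, and its Hessian is $-\Sigma^{-1}-\operatorname{diag}(0,1/B)$. This gives the bounds on $Q$.
\end{proof}

In the variables $u=b_N+\vartheta$ and $w=N\bar w+\sqrt Nv$, we obtain
\begin{equation}\label{eq:int}
I(u,w)\,du\,dw\le C\exp\{-m\vartheta-v^2/(2B)\}\,d\vartheta\,dv .
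\end{equation}
For optimal triples $\bar u=e$. So the reverse inequality holds on $\{|\vartheta|\le K,\ |v|\le1\}$ for large $N$, with a constant independent of $K$.

Let $\cC^\epsilon$ be the set of critical points on $\Sp(q)$ with $U\ge N(e^\circ-\epsilon)$. Let $\cC_K$ be the set of critical points with $|\vartheta|\le K$ and $|v|\le K$. By \eqref{eq:int}, $\E|\cC_K|\le C_K$. By the Cauchy--Schwarz inequality, a property whose $\PP_{u,w}$-probability is uniformly close to $1$ holds for all points of $\cC_K$ with probability close to $1$.

\subsection{The structure of high level sets}
Fix $c_0>0$ such that $z-2\sqrt{\nu''(q)}>3c_0$ near the base triple.

\begin{lem}\label{lem:str}
For every small $\delta>0$ and all small enough $\epsilon>0$, there are $C,c>0$ and a neighborhood of the base triple in which the following hold.
\begin{enumerate}
\item With probability at least $1-Ce^{-cN}$, every $x\in\cC^\epsilon$ has $(U,W)\in\cW_\delta$ and spherical Hessian at most $-c_0$. Moreover, every $y\in\Sp(q)$ with $H(y)\ge N(e^\circ-\epsilon)$ is within $\delta\sqrt N$ of some $x\in\cC^\epsilon$ with $H(x)\ge H(y)$.
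\item For $(u,w)\in\cW_\epsilon$, with $\PP_{u,w}$-probability at least $1-Ce^{-cN}$, the point $x$ is \emph{isolated}. By this we mean that $\cD$ holds, the spherical Hessian at $x$ is at most $-c_0$, and $H(y)<N(e^\circ-\epsilon)$ for all $y\in\Sp(q)$ with $\delta\le|R(x,y)|\le1-\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\cE$ refer to $\nu^\circ$. Outside an exponentially unlikely event, $\cD$ holds and $H\le N(\cE(r)+\epsilon)$ on $\Sp(r)$ for $r=q$ and $r=q(1\pm\sqrt\epsilon)^2$. The derivative $\cE'$ is locally Lipschitz, and $2q^\circ\cE'(q^\circ)=\bar w^\circ$. Taylor's formula along the ray through $x\in\cC^\epsilon$ therefore gives $|W/N-\bar w^\circ|\le C\sqrt\epsilon$.

By \eqref{eq:int}, the expected number of such points is at most $Ce^{2\epsilon N}$. The top eigenvalue of $\mathbf M$ exceeds $2\sqrt{\nu''(q)}+c_0$ with probability at most $Ce^{-cN}$, where $c$ does not depend on $\epsilon$. For small $\epsilon$, Lemma \ref{lem:KR} gives the claim on Hessians.

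Gradient ascent from $y$ converges to some $x\in\cC^\epsilon$. On $\cD$, we have $H\le H(x)-c_0\delta^2N/4$ at distance $\delta\sqrt N$ from $x$. For small $\epsilon$ this is less than $H(y)$, so the path stays within that distance.

(2) The argument is that of \cite[Section 3]{HS}. First take the base triple and $(u,w)=N(\bar u,\bar w)$. Consider the slice $\langle x,y\rangle=Nt$ of $\Sp(q)$, with $\tau=|t|<q$ and $a=t^2/q$. Apply \eqref{eq:GS} to \eqref{eq:sec}, with trial function $r\mapsto\chi(\max(a+r,\tau))$. The limiting maximum of $H/N$ on the slice is then at most
\[
e+m\nu(t)-\frac m2\nu(\tau)+\Big[\frac{ht\nu'(t)}q-\frac{\chi(\tau)\nu'(t)^2}{2\nu'(q)}\Big]+\frac{\tau-a}{2\chi(\tau)}-\frac1{2m}\log\frac{h_+}{\chi(\tau)} .
\]
Maximizing over the value of $\nu'(t)$ bounds the bracket by $ha/(2h_+\chi(\tau))$. Since $\nu(t)\le\nu(\tau)$ and $\chi(\tau)=h_+-m\tau$, the whole expression is at most
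\[
e+\frac m2\Big[\nu(\tau)+\frac\tau{mh_+}-\frac1{m^2}\log\frac{h_+}{\chi(\tau)}\Big]=e+\frac m2g(\tau).
\]
This is uniformly less than $e$ for $\delta\le\tau/q\le1-\delta$. Apply Gaussian concentration for finitely many $t$, and use $\cD$ for the others. The strict inequality survives small changes of the triple and of $(u,w)/N$.
\end{proof}

On $\cD$, two critical points with Hessians at most $-c_0$ are at distance at least $c\sqrt N$. So, for small $\delta$, two distinct isolated points of $\cC^\epsilon$ have $|R|<\delta$ or $R<-1+\delta$. Each of them has at most one partner of the second kind.

\subsection{The second moment}

\begin{lem}\label{lem:2nd}
Consider optimal triples converging to the base triple. Suppose that a rotation invariant property of $(H,x)$ has $\PP_{u,w}$-probability at least $c_1>0$, for all large $N$ and $(u,w)\in\cW_{\delta_0}$. For every $n$ and small $\delta$ there is $K$ such that, with probability bounded away from $0$ for large $N$, $\cC_K$ contains $n$ isolated points with that property.
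\end{lem}

\begin{proof}
Let $X$ count the isolated critical points having the property, with $-K\le\vartheta\le0$ and $|v|\le1$. For $K\ge1$ and large $N$, we have $ce^{mK}\le\E X\le Ce^{mK}$. By the Paley--Zygmund inequality and the preceding paragraph, it suffices to bound by $Ce^{2mK}$ the expected number of pairs $x_1,x_2$ in this count whose overlap $r$ satisfies $|r|<\delta$.

We use the two-point Kac--Rice formula. The blocks of $\mathbf M_1,\mathbf M_2$ orthogonal to both points are GOE matrices, independent of the values and gradients at both points. Only local maxima are counted. So Fischer's inequality bounds each absolute Hessian determinant by that of its block times the modulus of the remaining diagonal entry. That entry has bounded conditional moments. By H\"older's inequality and the proof of Lemma \ref{lem:KR}, the intensity of pairs is at most
\[
C\sqrt N\,I(u_1,w_1)I(u_2,w_2)\,e^{N\psi(r)},
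\]
where
\[
\psi(r)=\frac12\log\frac{1-r^2}{1-\nu'(qr)^2/\nu'(q)^2}-\frac12\mathbf v^T\big(\Sigma(r)^{-1}-\Sigma(0)^{-1}\big)\mathbf v .
\]
Here $\mathbf v=(u_1,w_1,u_2,w_2)^T/N$, and $N\Sigma(r)$ is the covariance of $(U_1,W_1,U_2,W_2)$ given both spherical gradients. We have $\Sigma(r)=\Sigma\oplus\Sigma+O(r^2)$, so $\psi(0)=\psi'(0)=0$.

We compute $\psi''(0)$ at $\mathbf v=(\bar u,\bar w,\bar u,\bar w)^T$. Put $b=\nu''(0)$ and $L_i=(mU_i+hW_i/q)/\sqrt N$. By \eqref{eq:Sig}, up to $O(r^4)$ the last term of $\psi$ is half the change in the conditional variance of $L_1+L_2$. To leading order in $r$:
\begin{itemize}
\item $\operatorname{Cov}(L_1,L_2)=b(h+h_+)^2r^2/2$;
\item the tangential derivative at either point, in the direction of the other, has covariance $b\sqrt q(h+h_+)r$ with $L_1+L_2$;
\item these two derivatives have variance $\nu'(q)$ and covariance $qb<\nu'(q)$.
\end{itemize}
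The remaining tangential derivatives are independent of these variables. Using \eqref{eq:h},
\begin{equation}\label{eq:psi}
\begin{aligned}
\psi''(0)&=-1+\frac{q^2b^2}{\nu'(q)^2}+b(h+h_+)^2\frac{\nu'(q)-qb}{\nu'(q)+qb}\\
&=-\frac{1-bhh_+}{1+bhh_+}(1-bh^2)(1-bh_+^2).
\end{aligned}
\end{equation}
This is negative, since $g''(0)=b-h_+^{-2}<0$. By continuity, $\psi(r)\le-cr^2$ for $|r|\le\delta$, all relevant $\mathbf v$ and large $N$. Integration gives the required bound.
\end{proof}

\section{The upper bound on the free energy}\label{sec:up}

Let $\zeta$ be supported on $0=q_0<\dots<q_k$, and put $m_j=\zeta([0,q_{j-1}])$ for $1\le j\le k+1$. Define
\[
a_N=a_N(\nu,\zeta)=N\cP(\nu,\zeta)-\sum_{j=1}^k\frac{\log N}{2m_j}.
\]
Two such measures are close if their parameters $q_j,m_j$ are close.

\begin{prop}\label{prop:up}
Let $\nu^\circ$ be regular of order $k\ge0$, with Parisi measure $\mu^\circ$, and let $0<\underline m<m_1^\circ$. Uniformly over $(\nu,\zeta)$ in a neighborhood of $(\nu^\circ,\mu^\circ)$, with a linear term allowed in $\nu$,
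\begin{equation}\label{eq:up}
\PP(\log Z_N>a_N+t)\le Ce^{-\underline mt}+Ce^{-cN},\qquad t\ge0 .
\end{equation}
If $k\ge1$, there are also $\delta,\epsilon>0$ with the following property. Suppose that $\nu$ is regular and $\zeta$ is its Parisi measure. Let $\mathcal N_K$ be the union of
\begin{itemize}
\item[(a)] the complement of $\bigcup_{x\in\cC^\epsilon}\Band(x,\delta)$;
\item[(b)] the sets $\Band(x,\delta)$ with $x\in\cC^\epsilon$ and $H(x)<b_N-K$;
\item[(c)] the sets $\Band(x,\delta)\setminus\Band(x,K/\sqrt N)$ with $x\in\cC^\epsilon$.
\end{itemize}
Then $e^{-a_N}\int_{\mathcal N_K}e^Hd\sigma\to0$ in probability, uniformly in the neighborhood, as $N\to\infty$ and then $K\to\infty$.
\end{prop}

\begin{proof}
We use induction on $k$. For $k=0$ we have $a_N=\log\E Z_N$, and \eqref{eq:up} is Markov's inequality. Let $k\ge1$ and $m=m_1$.

\emph{Step 1: choice of the radius.} From \eqref{eq:CS},
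\[
\frac{\partial\cP(\nu,\zeta)}{\partial q_1}=-\frac{m_2-m}2\Big[\nu'(q_1)-\int_0^{q_1}\chi^{-2}\Big].
\]
At the base pair the bracket vanishes, and its derivative in $q_1$ is $-D-2(m_2-m)\int_0^{q_1}\chi^{-3}<0$. So moving $q_1$ to the nearby root of the bracket can only lower $a_N$. We may assume that $q=q_1$ is this root, as it is for a Parisi measure. Then $\chi(q)=h$.

\emph{Step 2: parallel sections.} For small $s$, put $a=q(1+s)^2$ and
\[
\mathcal S_s(x)=\{\sigma\in\Sp(1):\langle\sigma,x\rangle=(1+s)Nq\},\qquad Z_s(x)=(1-a)^{N/2}\int_{\mathcal S_s(x)}e^H,
\]
with the uniform probability measure on $\mathcal S_s(x)$. Under $d\sigma$, the coordinate $s$ has density $\asymp\sqrt N(1-a)^{N/2}$.

On $\cD$, the function $H+\frac N2\log(1-a)$ has second derivative $O(N)$ in $s$ along each meridian. On an interval of length $N^{-1/2}$, it thus exceeds the larger of its endpoint values by at most a constant. Hence
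\begin{equation}\label{eq:grid}
\int_{\Band(x,\delta)}e^Hd\sigma\le C\sum_{|j|\le2\delta\sqrt N}Z_{j/\sqrt N}(x).
\end{equation}
For the part outside $\Band(x,K/\sqrt N)$, only the terms with $|j|\ge K-1$ are needed.

Let $\nu_s$ be the mixture on $\mathcal S_s(x)$ given by \eqref{eq:sec}. Let $\tilde\chi$ be $\chi|_{[q,1]}$, continued affinely to the left of $q$. Let $\zeta_s$ correspond to $\tilde\chi(a+(1-a)t)/(1-a)$. The pair $(\nu_s,\zeta_s)$ is close to the regular mixture $(\nu^\circ)^{(q^\circ)}$, of order $k-1$, with its Parisi measure. By \eqref{eq:CS}, the function $\Gamma(s)=\frac12\log(1-a)+\cP(\nu_s,\zeta_s)$ equals
\[
\cP(\nu,\zeta)-e+\frac12\Big(\nu'(a)-\frac{\nu'(q+qs)^2}{\nu'(q)}\Big)\tilde\chi(a)-\frac12\int_q^a\Big(\nu''\tilde\chi+\frac1{\tilde\chi}\Big).
\]
Thus $\Gamma'(0)=-\bar w$. With all derivatives of $\nu$ evaluated at $q$,
\begin{align*}
\Gamma''(0)&=hq\nu''-hq^2\nu'''-hq^2\nu''^2/\nu'-qz-2m_2B,\\
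q^2\bar H''(q)&=mq^2\nu''+2hq\nu''+hq^2\nu''' .
\end{align*}
Add these and use \eqref{eq:h}. Since $h^2\nu''<1$ and $m<m_2$,
\begin{equation}\label{eq:curv}
\Gamma''(0)+q^2\bar H''(q)=-B(2m_2-mh^2\nu'')-qh^3D^2<-m_2B .
\end{equation}

\emph{Step 3: the weight of one band.} Fix $m^\circ<\tilde m<m'<m_2^\circ$, and put $\alpha=(m_2-m')B/4$. For $s=j/\sqrt N$ define
\[
Y_j=\log Z_s(x)-H((1+s)x)-N\Gamma(s)+\sum_{i=2}^k\frac{\log N}{2m_i},
\]
and let $Y=\max\{0,\max_j(Y_j-\alpha j^2)\}$, with $j$ as in \eqref{eq:grid}. For small $\delta$, the induction hypothesis and a union bound give
\[
\PP_{u,w}(Y>t)\le Ce^{-m't}+Ce^{-c_1N}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:Y}
\E_{u,w}\big[\Delta e^{\tilde mY};\,Y\le c_1N\big]\le C .
\end{equation}

The second radial derivative $x^T\nabla^2H(x)x$ has conditional variance $O(N)$. For $(u,w)\in\cW_\delta$ and a small neighborhood, its conditional mean is $N(q^2\bar H''(q)+O(\delta))$. Let $\eta$ be a quarter of the gap in \eqref{eq:curv} at the base pair. Discard $x$ if this derivative exceeds $N(q^2\bar H''(q)+\eta)$, or if $Y>c_1N$. For small $\delta$ this has conditional probability at most $Ce^{-c_2N}$.

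Now choose $\epsilon$ much smaller than $c_2$, and so small that Lemma \ref{lem:str} applies with $q^\circ\delta/4$ in place of $\delta$. By \eqref{eq:int}, outside an exponentially unlikely event no point of $\cC^\epsilon$ is discarded.

For a point that is kept, Taylor's formula on $\cD$ and \eqref{eq:curv} give, for small $\delta$,
\[
\log Z_{j/\sqrt N}(x)-a_N\le\vartheta+jv-\tfrac12m_2Bj^2+Y_j\le\Lambda(x)-\alpha j^2,
\]
where
\[
\Lambda(x)=\vartheta+\frac{v^2}{2m'B}+Y .
\]
By \eqref{eq:grid}, the band has weight at most $Ce^{a_N+\Lambda(x)}$. Its part outside $\Band(x,K/\sqrt N)$ has weight at most $Ce^{a_N+\Lambda(x)-cK^2}$.

\emph{Step 4: summation.} All sums here are over kept points with $(U,W)\in\cW_\delta$. Since $0<m<1$, we have $\int e^{-m\vartheta}\min(1,e^{\vartheta+A})\,d\vartheta=C_me^{mA}$. The law of $(\Delta,Y)$ does not depend on $u$. So \eqref{eq:int} and \eqref{eq:Y} yield
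\[
\PP\Big(\sum_xe^{\Lambda(x)}>e^t\Big)\le\E\sum_x\min(1,e^{\Lambda(x)-t})\le Ce^{-mt}.
\]
The integral over $v$ converges because $m<m'$. Using $\min(1,e^\Lambda)\le e^{\tilde m\Lambda}$, we get in the same way
\[
\E\sum_{x:\,\vartheta<-K}\min(1,e^{\Lambda(x)})\le Ce^{-(\tilde m-m)K}.
\]
This bounds the contribution of the bands to \eqref{eq:up}, and deals with (b) and (c).

It remains to treat (a). Apply Proposition \ref{prop:loc} to $\nu^\circ$, with $\epsilon/2$ and the same disorder, and then shrink the neighborhood. Outside an exponentially unlikely event, there is a set of weight at most $e^{a_N-cN}$ off which every $\sigma$ lies in $\Band(y,\delta/2)$ for some $y\in\Sp(q)$ with $H(y)\ge N(e^\circ-\epsilon)$. By Lemma \ref{lem:str}(1), such a $\sigma$ lies in $\Band(x,\delta)$ for some $x\in\cC^\epsilon$.
\end{proof}

\section{The lower bound on the free energy}\label{sec:low}

Write $\bar\sigma=n^{-1}\sum_{i\le n}\sigma^i$ for the barycenter of $n$ samples.

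\begin{prop}\label{prop:low}
Let $\nu_N\to\nu^\circ$ be regular mixtures of order $k\ge0$, with $\nu^\circ$ regular of the same order. Let $a_N$ be defined using the Parisi measure of $\nu_N$.
\begin{enumerate}
\item $\log Z_N-a_N$ is tight.
\item For each $\delta>0$ there is $n$ with $\liminf\E G^{\otimes n}(|\bar\sigma|\le\delta\sqrt N)>0$.
\end{enumerate}
If $k\ge1$, the following also hold for the optimal triples of $\nu_N$.
\begin{enumerate}
\setcounter{enumi}{2}
\item $\max_{\Sp(q)}H-b_N$ is tight. For each $K$, the minimum over $x\in\cC_K$ of $\log G(\Band(x,N^{-1/2}))$ is tight from below.
\item For each $\delta>0$ there are $n,K,c>0$ such that, for large $N$, with probability at least $c$ some $x\in\cC_K$ satisfies $G^{\otimes n}(|\bar\sigma-x|\le\delta\sqrt N)\ge c$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $k=0$ and $L=Z_N/\E Z_N$. We use the planted model, as in \cite[Section 3.1]{HS}. Biasing the disorder by $L$ and drawing $\sigma$ from $G$ amounts to drawing $\sigma$ uniformly and adding $N\nu(\langle\sigma,\cdot\rangle/N)$ to $H$. Call this law $\PP^*$. Split $L=L_{\rm near}+L_{\rm far}$ according to whether the overlap with $\sigma$ has modulus at most $\delta$. Since $\nu''(0)<1$, for small $\delta$ we have
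\[
\E^*L_{\rm near}\le C\sqrt N\int_{-\delta}^\delta e^{N\nu(t)}(1-t^2)^{N/2}dt\le C .
\]

On the slice of overlap $t$, apply \eqref{eq:CS} with the rescaling to $[0,1]$ of the trial function $r\mapsto1-\max(r,|t|)$, $r\in[t^2,1]$. Including the volume and the planted term, the free energy of the slice is at most
\[
\nu(t)+\tfrac12\big[\nu(1)-\nu(|t|)+|t|+\log(1-|t|)\big]\le\tfrac12\nu(1)+\tfrac12g(|t|).
\]
By concentration, $\cD$ and a finite net in $t$, we get $L_{\rm far}\to0$ in $\PP^*$-probability.

So $\E[L;L\le K]\ge1/2$ for some $K$, whence $\PP(L\ge1/4)\ge1/(4K)$. Lemma \ref{lem:lc} gives (1). Since $\PP^*(L\le\eta)\le\eta$, we also have
\[
\E\big[L\,G^{\otimes2}(|R|>\delta)\big]=\E^*[L_{\rm far}/L]\to0 .
\]
Together with (1), this gives (2).

Let $k\ge1$. The maximum on $\Sp(q)$, minus $b_N$, is tight from above by Lemma \ref{lem:str}(1) and \eqref{eq:int}. It is then tight by Lemmas \ref{lem:2nd} and \ref{lem:lc}.

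Under $\PP_{u,w}$, the section $\mathcal S_0(x)$ carries the regular mixture $\nu_N^{(q)}$ of order $k-1$. By induction, the variable
\[
Y_0=\log Z_0(x)-a_N-(H(x)-b_N)
\]
is tight under $\PP_{u,w}$. Hence its minimum over $\cC_K$ is tight from below.

Apply Jensen's inequality along each meridian on the symmetric interval $|s|\le N^{-1/2}$. The linear term averages to zero, and the second derivative is $O(N)$ on $\cD$. Consequently,
\begin{equation}\label{eq:jen}
\begin{gathered}
\text{the projection of $e^Hd\sigma$ from $\Band(x,N^{-1/2})$ to $\mathcal S_0(x)$}\\
\text{dominates $cZ_0(x)$ times the Gibbs measure of $\mathcal S_0(x)$.}
\end{gathered}
\end{equation}
For large $K$, the set $\cC_K$ is non-empty with probability close to $1$. Now \eqref{eq:jen} and \eqref{eq:up} give (1) and (3).

Call $x$ good if $Y_0\ge-K'$, and $n$ samples from the Gibbs measure of $\mathcal S_0(x)$ satisfy $|\bar\sigma-x|\le\delta\sqrt N$ with probability at least $c$. By induction, for suitable $n,K',c$, the $\PP_{u,w}$-probability of being good is bounded below, independently of $(u,w)$.

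Lemma \ref{lem:2nd} provides any fixed number $n'$ of good isolated points in $\cC_K$, with probability bounded below. By \eqref{eq:jen} and (1), outside an event of arbitrarily small probability each of them satisfies $G^{\otimes n}(|\bar\sigma-x|\le2\delta\sqrt N)\ge c'$. This proves (4). The overlaps of these points are at most $\delta$, so their barycenter has squared norm at most $N(\delta+1/n')$. Taking $n$ samples for each of them proves (2).
\end{proof}

\section{Proofs of the main results}

We now restore the temperature, and apply the preceding sections to $\beta_N^2\nu$ and $\beta_N'^2\nu$.

\subsection{Proof of Theorem \ref{thm:geo}}
By Lemma \ref{lem:str}(1), \eqref{eq:int} and Proposition \ref{prop:low}(3), the following hold for given $K$ and large $K'$, with probability close to $1$. First, $\mathcal T_K\subset\cC_{K'}$. Second, every critical point above the level $b_N-K$ belongs to $\mathcal T_{K'}$.

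Part (1) now follows from $\E|\cC_{K'}|\le C_{K'}$ and Lemma \ref{lem:str}(2). Part (2) follows from the statement on $\mathcal N_K$ in Proposition \ref{prop:up}, together with Proposition \ref{prop:low}(1). Part (3) follows from Proposition \ref{prop:low}(3). \qed

\subsection{Proof of Theorem \ref{thm:chaos}, Part (2)}
The first level of the Parisi measure is determined by its radius.

\begin{lem}\label{lem:q}
For $q\in(0,1]$ there is a unique function $\chi_q(t)=h(q)+\kappa(q)(q-t)$, with $h,\kappa>0$, for which $g(q)=g'(q)=0$. It is smooth in $q$. The function $E(q)=\frac12\int_0^q(\nu''\chi_q+1/\chi_q)$ satisfies $2E'(q)=1/h+h\nu''(q)$. The function $\beta(q)=h(q)/(1-q)$ has positive derivative wherever $\beta(q)>\kappa(q)$.
\end{lem}

\begin{proof}
Put $\theta=\kappa q/(h+\kappa q)$ and $\ell(\theta)=\sum_{p\ge2}\theta^p/p$. The two equations read
\[
\kappa^2\nu(q)=\ell(\theta),\qquad\kappa^2q\nu'(q)=\theta\ell'(\theta).
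\]
On $(0,1)$ the ratio $\theta\ell'/\ell$ has positive derivative and range $(2,\infty)$. Since $q\nu'(q)/\nu(q)>2$, we get existence, uniqueness and smoothness. The integral defining $E$ is stationary among affine functions, which gives $E'$.

Let $\dot\chi=\partial_q\chi_q$, an affine function. Differentiating the two equations gives
\[
\int_0^q(q-t)\chi_q^{-3}\dot\chi\,dt=0,\qquad 2\int_0^q\chi_q^{-3}\dot\chi\,dt=-g''(q).
\]
The last assertion of the lemma needs the additional hypothesis $g''(q)<0$, and we claim and use it only in that case; the hypothesis holds at every regular temperature. The first identity shows that $\dot\chi$ changes sign in $(0,q)$. The second then shows that $\dot\chi$ is increasing, so $\dot\chi(q)>0$. Therefore $(1-q)\,d\beta(q)/dq=\dot\chi(q)+\beta(q)-\kappa(q)>0$.
\end{proof}

Let $q=q_1(\beta_N)$ and $q'=q_1(\beta_N')$. On $[0,q]$, the function $\chi$ of $\mu_{\beta_N}$ equals $\chi_q$. So, in units of $H$, the centerings of $U$ and $W$ are
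\[
b_N(q)=NE(q)-\frac{\log N}{2\kappa(q)}\qquad\text{and}\qquad 2NqE'(q).
\]
The same formulas hold for $q'$.

Suppose that $d_N$ is bounded, so that $\lambda=\sqrt{q'/q}=1+O(N^{-1/2})$. With probability bounded below, there is a point $x\in\cC_K$ as in Proposition \ref{prop:low}(4), for the temperature $\beta_N$. On $\cD$,
\[
H(\lambda x)\ge H(x)+(\lambda-1)W-C\ge b_N(q')-C' .
\]
Apply Lemma \ref{lem:str}(1) at $\beta_N'$. It gives a local maximum $x'\in\Sp(q')$ within $2\delta\sqrt N$ of $x$, with $H(x')\ge b_N(q')-C'$. By Proposition \ref{prop:low}(3), outside an event of arbitrarily small probability, $\Band(x',N^{-1/2})$ has $G_{N,\beta_N'}$-mass bounded below.

If $\sigma'$ lies in this band and $|\bar\sigma-x|\le\delta\sqrt N$, then $\langle\bar\sigma,\sigma'\rangle\ge N(q'-4\delta)$. So $R(\sigma^i,\sigma')\ge q'-4\delta$ for some $i\le n$. The claim follows, since the $\sigma^i$ are exchangeable and $\delta$ is arbitrary. \qed

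\subsection{Proof of Theorem \ref{thm:chaos}, Part (1)}
Passing to subsequences and exchanging the temperatures if necessary, assume $q>q'$. Unprimed objects refer to $\beta_N$ and primed ones to $\beta_N'$. Choose $p<p'$ with $\gamma_p\gamma_{p'}>0$, of different parities if possible. Put $f(r)=r^p-r^{p'}$.

\begin{lem}[Anti-concentration]\label{lem:anti}
Let $A(x)$ be a subset of $\Sp(q')$ or $\Sp(1)$ defined by a condition on $r=\langle x,y\rangle/|x|^2$. Suppose that on $A(x)$ the function $f(r)$ has constant sign and modulus at least $\eta_N$, where $\sqrt N\eta_N\to\infty$. Let $T(x)$ be $\sup_{A(x)}H$ or $\log\int_{A(x)}e^{\beta_N'H}$. Then, for any numbers $t_N$ and any $K$,
\[
\PP\big(\exists x\in\cC_K:\ |T(x)-t_N|\le K\big)\to0 .
\]
\end{lem}

\begin{proof}
Use the normalization of Section \ref{sec:crit}. Let $\tilde\PP_u$ be the law of $H$ given $U=u$ and a vanishing spherical gradient at $x$, tilted by $e^{hW/q}$. The tilt only shifts the mean. Conditioning further on $W=w$ gives $\PP_{u,w}$.

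For $|u-b_N|\le K$, by \eqref{eq:Sig}, $W$ has mean $N\bar w+O(\log N)$ and variance $\asymp N$ under $\tilde\PP_u$. So its density is at least $c_KN^{-1/2}$ on $\{|v|\le K\}$. By Lemma \ref{lem:KR} and the Cauchy--Schwarz inequality, the probability in question is at most
\[
C_K\sup_u\tilde\PP_u(|T(x)-t_N|\le K)^{1/2}.
\]

Take $x$ on the last coordinate axis. The coefficients $J^{(p)}_{N\dots N}$ and $J^{(p')}_{N\dots N}$ contribute
\[
\sqrt N\big(\gamma_pq^{p/2}J^{(p)}_{N\dots N}\,r^p+\gamma_{p'}q^{p'/2}J^{(p')}_{N\dots N}\,r^{p'}\big)
\]
to $H(y)$. In their plane, consider the direction that leaves $U$ unchanged. It does not affect the spherical gradient at $x$ either. Thus, under $\tilde\PP_u$,
\[
H(y)=H^0(y)+c_N\sqrt N\,\xi f(r),
\]
where $c_N\asymp1$ and $\xi$ is a Gaussian variable of variance $1$, independent of $H^0$. Given $H^0$, the function $T(x)$ is monotone in $\xi$, with slope of modulus at least $c\sqrt N\eta_N$. Hence $\tilde\PP_u(|T(x)-t_N|\le K)\le CK/(\sqrt N\eta_N)$.
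\end{proof}

\begin{lem}\label{lem:eq}
For all $K,\delta>0$, $\max_{x\in\cC_K}G'(|\langle x,\sigma'\rangle|>\delta N)\to0$ in probability.
\end{lem}

\begin{proof}
For fixed $\eta>0$, apply Lemma \ref{lem:anti} to the subsets $\{f\ge\eta\}$ and $\{f\le-\eta\}$ of $\Sp(1)$, with $t_N=a_N'$. We have $T(x)\le\log Z_N'$, and $\log Z_N'-a_N'$ is tight. So both sets have vanishing $G'$-mass.

The real zeros of $f$ are $0$ and $1$, together with $-1$ if $\nu$ is even or odd. It remains to treat $\Band(x,\eta)$ and, in the latter case, $\Band(-x,\eta)$, for one small $\eta$.

Suppose that $q_1(\beta)>q_1(\beta')$. On $[0,q_1(\beta)]$ the minimizer of \eqref{eq:GS} is affine, whereas the function $\chi$ of $\mu_{\beta'}$ has a kink at $q_1(\beta')$. Thus, for the mixture $\beta'^2\nu$, the first inequality of \eqref{eq:split} is strict at $r=q_1(\beta)$. Under $\PP_{u,w}$, the free energy of $\Band(x,\eta)$ at $\beta_N'$ is at most $E_*(r)+V(r)+C\eta+o(1)$, with $E_*$ and $V$ computed for that mixture. For small $\eta$ this is less than $\cP(\beta'^2\nu)$, so the band is negligible.

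Suppose next that $q_1(\beta)=q_1(\beta')$. On the cap $A(x)=\{y\in\Sp(q'):R(x,y)\ge1/2\}$ we have $1/3\le r\le\sqrt{q'/q}$, and so $f\ge c(q-q')$. Since $d_N\to\infty$, Lemma \ref{lem:anti} applies. Together with Proposition \ref{prop:low}(3), it gives
\[
\max_{x\in\cC_K}\ \sup_{A(x)}H-b_N(q')\to-\infty\quad\text{in probability}.
\]
By Lemma \ref{lem:str}(1), the point $\sqrt{q'/q}\,x$ is within $\eta\sqrt N$ of a critical point $x'\in\Sp(q')$ with $H(x')\ge NE(q')-o(N)$. This point lies in $A(x)$. For small $\eta$, $\Band(x,\eta)$ is therefore contained in a set of type (b) in Proposition \ref{prop:up} at $\beta_N'$, for arbitrarily large values of the constant $K$ there. Its $G'$-mass tends to $0$.

If $\nu$ is even, then $-x\in\cC_K$, and we are done. If $\nu$ is odd, then $H(-y)=-H(y)$. In the notation above, the free energy of $\Band(-x,\eta)$ is then at most $-E_*(r)+V(r)+C\eta+o(1)$. By \eqref{eq:split}, this band is negligible too.
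\end{proof}

\begin{lem}[Decoupling]\label{lem:dec}
Let $F=\log\int_{\Band(x,K/\sqrt N)}e^{\beta_NH}-a_N$. Let $\langle\cdot\rangle_x$ denote the average with $\sigma$ drawn from $G$ conditioned on this band, and $\sigma'$ drawn from $G'$ conditioned on $|\langle x,\sigma'\rangle|\le\delta N$. For large $N$,
\[
\E_{u,w}\Big[\frac{\langle R(\sigma,\sigma')^2\rangle_x}{1+F^2}\Big]\le C(\delta+N^{-1/2}).
\]
\end{lem}

\begin{proof}
Take $x$ on the positive last axis, and note that $p'\ge3$. Under $\PP_{u,w}$, the variables $A_{ij}=J^{(p')}_{ijN\dots N}$, $i,j<N$, are standard Gaussian and independent of each other and of the rest of the disorder. All derivatives below are taken in $A$.

Put $X_{ij}=\langle\sigma_i'\sigma_j'\rangle_x/N$. In Hilbert--Schmidt norm, $\|X\|\le1$. The derivative of $H(y)$ in $A_{ij}$ is $\gamma_{p'}N^{-1/2}y_iy_j(y_N/\sqrt N)^{p'-2}$. We have $|\sigma_N'|\le C\delta\sqrt N$ and $\sigma_N\ge c\sqrt N$. Therefore
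\[
\|\nabla X\|\le C\delta\sqrt N,\qquad \nabla F\cdot X\ge c\sqrt N\Big\langle\Big(\frac1N\sum_{i<N}\sigma_i\sigma_i'\Big)^2\Big\rangle_x .
\]
Integrate by parts, and use the standard bound $\E(A\cdot X-\operatorname{div}X)^2\le\E\|X\|^2+\E\|\nabla X\|^2$. This gives
\[
\E_{u,w}\frac{\nabla F\cdot X}{1+F^2}=\E_{u,w}\big[\arctan(F)\,(A\cdot X-\operatorname{div}X)\big]\le C(1+\delta\sqrt N).
\]
The last coordinate contributes $O(\delta)$ to $R(\sigma,\sigma')$, and the lemma follows.
\end{proof}

On the event $|\log Z_N-a_N|\le K$ we have $F\le K$, and hence
\[
G(\Band(x,K/\sqrt N))\le e^{F+K}\le C_K/(1+F^2).
\]
By Theorem \ref{thm:geo} and its proof, these bands, for $x\in\cC_K$, carry all but $o_K(1)$ of the expected mass of $G$. Sum over them, using Lemmas \ref{lem:eq}, \ref{lem:dec} and \ref{lem:KR} and the Cauchy--Schwarz inequality. We get
\[
\limsup_{N\to\infty}\E R(\sigma,\sigma')^2\le o_K(1)+C_K\sqrt\delta .
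\]
Let $\delta\to0$ and then $K\to\infty$. \qed

\subsection{Proof of Corollary \ref{cor:one}}
At order $1$ we have $\chi(q_1)=\beta(1-q_1)$, that is, $\beta=\beta(q_1)$. Also $\beta>\kappa(q_1)$ and $g''(q_1)<0$. By Lemma \ref{lem:q}, the map $\beta\mapsto q_1(\beta)$ is injective and locally bi-Lipschitz on the regular temperatures of order $1$. This proves the criterion.

(1) Assume Condition~M. Let $(E_0,x_0)$ be the zero of $\Theta$, at $q=1$, defined in \cite{BSZ}. By \cite[Lemmas 16 and 17]{BSZ}, $x_0>2\sqrt{\nu''(1)}$, and $\nabla\Theta(E_0,x_0)=(-m,0)$ with $m>0$. Write $x_0=1/h+h\nu''(1)$ with $h^2\nu''(1)<1$.

The gradient equation says that $(E_0,x_0)^T=\Sigma(m,h)^T$, which implies \eqref{eq:h}. Then $\Theta(E_0,x_0)=0$ gives $E_0=\bar u=e$. Hence $h+m(1-t)$ is the function $\chi_1$ of Lemma \ref{lem:q}, and $g''(1)<0$.

By \cite[Theorem 1]{BSZ}, $E_*(1)=E_0$. So $\chi_1$ minimizes \eqref{eq:GS}, and $g\le0$ on $[0,1]$. Condition~M requires that \eqref{eq:psi} be negative. This excludes $g''(0)=0$, so $g''(0)<0$.

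Suppose that $g(r)=0$ for some $0<r<1$. By \cite[Corollary 1.7]{HS}, with high probability there are two points of $\Sp(1)$ with overlap arbitrarily close to $r$, at which $H/N$ is arbitrarily close to $E_*(1)$. Under Condition~M, such points are close to critical points whose overlap is close to $0$ or $\pm1$ \cite[Proposition 38 and Corollary 11]{BSZ}. This is a contradiction, so $g<0$ on $(0,1)$.

For $q$ near $1$, by continuity, the function $g$ of $\chi_q$ is negative on $(0,q)$, with $g''<0$ at both ends. Continue $\chi_q$ by $\beta(q)(1-t)$ on $[q,1]$. There $\nu''\chi^2\le\nu''(1)h(q)^2<1$, so $g$ is strictly concave. As $q\to1$, $\beta(q)$ tends continuously to $\infty$ while $\kappa(q)$ stays bounded. So every large $\beta$ is regular of order $1$.

(2) Here $\mu_\beta$ is supported on two points, $0$ and $q$; see \cite[Proposition 2.2]{Tal} and \cite[Proposition 1]{CP}. The sign of $g''$ is that of the strictly concave function $\chi-(\nu'')^{-1/2}$. Since $g\le0$ has double zeros at $0$ and $q$, the signs of $g''$ on $(0,q)$ are $-,+,-$. By concavity, $g''<0$ at $0$ and on $[q,1)$. Regularity follows. \qed

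\subsection{Proof of Theorem \ref{thm:fail}}
The function $\chi$ of $\mu_\beta$ is concave, vanishes at $1$, and has a kink at each $q_j$, $j\ge1$. So the chord slopes $\beta^{(j)}=\chi(q_j)/(1-q_j)$ increase strictly to $\beta^{(k)}=\beta$.

For $j<k$, replace $\chi$ on $[q_j,1]$ by the chord $\beta^{(j)}(1-t)$. The new function has the form \eqref{eq:g} at inverse temperature $\beta^{(j)}$, for a measure with atoms $q_0,\dots,q_j$. The chord lies strictly below $\chi$ on $(q_j,1)$. Hence $g$ is unchanged on $[0,q_j]$ and strictly lowered on $(q_j,1)$. So $\beta^{(j)}$ is regular of order $j$, with the same $q_1$. Theorem \ref{thm:chaos}(2) applies with $d_N=0$.

It remains to construct a regular temperature of order $2$. Two-step RSB at zero temperature was first established in \cite{AZ}. We give a direct construction, which includes the non-degeneracy that we need.

Fix $q=1/2$, and first take $\nu(t)=t^4$. The proof of Lemma \ref{lem:q} still provides $\chi_q$. Let $T_0>q$ be its zero. On $(0,T_0)$, the function $g''=12t^2-\chi_q^{-2}$ has at most two zeros, counted with multiplicity. By Rolle's theorem it has two in $(0,q)$. Therefore
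\begin{equation}\label{eq:first}
g<0\text{ on }(0,q),\qquad g''(0)<0,\qquad g''(q)<0 .
\end{equation}
Now fix $t_0\in(q,T_0)$, and let $\nu(t)=t^4+(t/t_0)^s$ with $s$ large and even. The added term tends to $0$ in $C^2[0,q]$ as $s\to\infty$, so \eqref{eq:first} persists.

For $\kappa'\ge\kappa(q)$, continue $\chi_q$ to the right of $q$ with slope $-\kappa'$, up to its zero $T$. On $(q,T)$ the resulting function $g$ decreases with $\kappa'$, and it tends to $-\infty$ at $T$, locally uniformly in $\kappa'$. For large $\kappa'$ it is negative on $(q,T)$, since $g''(q)<0$. For $\kappa'=\kappa(q)$ and large $s$, it is positive somewhere in $(t_0,T_0)$. Take the least $\kappa'$ for which $g\le0$ on $[q,T)$. Then $\kappa'>\kappa(q)$, and by minimality $g$ has a zero $q_2\in(q,T)$.

By Descartes' rule of signs, the polynomial $\kappa'^2(T-t)^2\nu''(t)-1$ has at most five positive roots, with multiplicity. One exceeds $T$. The polynomial is negative at $0$ and $q$. It is positive wherever $g''>0$ in $(0,q)$, since $\kappa'(T-t)\ge\chi_q(t)$ there. So two more roots lie in $(0,q)$.

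Hence $g''$ has at most two zeros in $(q,T)$. By Rolle's theorem it has two in $(q,q_2)$. It follows that $g<0$ on $(q,q_2)$ and $g''<0$ on $[q_2,T)$.

Finally, choose $r\in(q_2,T)$, and replace $\chi$ on $[q_2,r]$ by the chord to $(r,0)$. This only lowers $g$ beyond $q_2$. The function $\chi(rt)/r$ shows that the even mixture $\nu(rt)$ is regular of order $2$ at $\beta=\chi(q_2)/(r-q_2)$. By Lemma \ref{lem:open}, so are all nearby mixtures without linear term. These include even mixtures with $\gamma_p>0$ for all even $p$. \qed

\begin{thebibliography}{99}
\bibitem{AL} P. M. Aronow and P. Lopatto, Overlap structure of mixed even $p$-spin models, arXiv:2609.17442.
\bibitem{ABA} A. Auffinger and G. Ben Arous, Complexity of random smooth functions on the high-dimensional sphere, \emph{Ann. Probab.} 41 (2013).
\bibitem{AZ} A. Auffinger and Q. Zeng, Existence of two-step replica symmetry breaking for the spherical mixed $p$-spin glass at zero temperature, arXiv:1802.02991.
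\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni, Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime, \emph{Comm. Pure Appl. Math.} 73 (2020). Numbering follows arXiv:1804.10573.
\bibitem{Chen} W.-K. Chen, The Aizenman--Sims--Starr scheme and Parisi formula for mixed $p$-spin spherical models, \emph{Electron. J. Probab.} 18 (2013).
\bibitem{CP} W.-K. Chen and D. Panchenko, Temperature chaos in some spherical mixed $p$-spin models, \emph{J. Stat. Phys.} 166 (2017), arXiv:1608.02478.
\bibitem{CS} W.-K. Chen and A. Sen, Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, \emph{Comm. Math. Phys.} 350 (2017).
\bibitem{DS} A. Dembo and E. Subag, Disordered Gibbs measures and Gaussian conditioning, arXiv:2409.19453.
\bibitem{HS} B. Huang and M. Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495.
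\bibitem{JT} A. Jagannath and I. Tobasco, Low temperature asymptotics of spherical mean field spin glasses, \emph{Comm. Math. Phys.} 352 (2017).
\bibitem{PanB} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer, 2013.
\bibitem{PanC} D. Panchenko, Chaos in temperature in generic $2p$-spin models, \emph{Comm. Math. Phys.} 346 (2016), arXiv:1502.03801.
\bibitem{Riz} T. Rizzo, Ultrametricity between states at different temperatures in spin-glasses, \emph{Eur. Phys. J. B} 29 (2002).
\bibitem{Sub17} E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, \emph{Invent. Math.} 210 (2017), arXiv:1604.00679.
\bibitem{Sub18} E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.
\bibitem{Tal} M. Talagrand, Free energy of the spherical mean field model, \emph{Probab. Theory Related Fields} 134 (2006).
\end{thebibliography}
\end{document}
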